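\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\nn}{\mathbf n}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Input-to-state Stability of a Rigid Body in a Navier--Stokes Fluid:\\ a Static Criterion for Nondegenerate Contacts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a rigid body in a bounded container of viscous incompressible fluid, in dimension two or three. A potential feedback, such as an undamped spring, pulls the body towards a nondegenerate target away from the wall, and an arbitrary $L^2$ input perturbs the system. The boundaries are smooth and every possible contact is assumed nondegenerate. Simultaneous contacts are allowed only in dimension three, where they must be independent and the potential must satisfy a generic condition. We prove that the system is globally input-to-state stable if and only if the same body, without fluid and without friction, has no equilibrium outside the target. The result covers all finite energy solutions, the size of the state being measured by a quantity which blows up at the wall. In the stable case the body stays uniformly away from the wall and, after a delay, the effect of the initial state decays at a rate independent of the data and of the input. In the other case arbitrarily small inputs can trap the body forever. The proof uses a test function which turns the singular part of the viscous force into a time derivative.
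\end{abstract}

\tableofcontents

\section{Introduction}

Input-to-state stability (ISS), which goes back to Sontag \cite{Sontag}, asks that the state of a system be bounded by a decaying function of the initial state plus a function of the input. The infinite-dimensional theory is surveyed by Mironchenko and Prieur \cite{MP}. Few results concern free boundaries; one example is the work of Koga, Karafyllis and Krstic \cite{KKK} on the Stefan problem.

For fluid--solid interaction the question has been studied on the Burgers--particle model of V\'azquez and Zuazua \cite{VZ}. C\^{\i}ndea, Micu, Roven\c{t}a and Tucsnak \cite{CMRT} controlled the particle by a force, and Tucsnak and Xu \cite{TX} proved that a spring stabilizes it globally. Xu \cite{Xu} added an open-loop input in $L^1\cap L^2$ and obtained an estimate of ISS type. As pointed out there, it is not a standard ISS estimate: the decay rate depends on the input, through the smallest distance between the particle and the wall.

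For the Navier--Stokes equations, Takahashi, Tucsnak and Weiss \cite{TTW} stabilized a ball with a spring and a damper, for small velocities and positions near the target, and reached distant targets by a switching law. Roy and Takahashi \cite{RT} treated a compressible fluid. The closest result for large data is due to Bonheure, Hillairet, Patriarca and Sperone \cite{BHPS}. They consider a spring-mounted ellipse which rotates and moves transversally in a straight planar channel, and prove a uniform distance bound and convergence to equilibrium under a small Poiseuille flow. For general shapes and potential forces, Bravin, Feireisl, Roy and Zarnescu \cite{BFRZ} show that the velocity tends to zero, but do not identify the final position.

In this paper we ask which potential feedbacks make the Navier--Stokes--rigid body system ISS, for large data and large inputs, when the body is free to translate and rotate and no symmetry is present. Under the assumptions stated below, the answer is a finite-dimensional condition in which the fluid does not appear.

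Let $n\in\{2,3\}$. The container $\Omega\subset\R^n$ is a smooth bounded domain with inner unit normal $\nn$. The reference body $S$ is the closure of a smooth bounded domain. A configuration is a pair $q=(h,R)\in G=\R^n\times SO(n)$, and we set
\[
S(q)=h+RS,\quad \Q=\{q: S(q)\subset\overline\Omega\},\quad d(q)=\dist(S(q),\partial\Omega),\quad \Q^\circ=\{q\in\Q: d(q)>0\}.
\]
Let $\mathcal R$ be the space of rigid fields $\xi(x)=\xi(0)+\omega x$, $\omega^\top=-\omega$, with a fixed Euclidean norm. We write $\dot q=\xi$ when $\dot h=\xi(h)$ and $\dot R=\omega R$, and $F'(q)\xi$ for the corresponding derivative of a function $F$ on $G$. The system is
\begin{align}
&\dot v+(v\cdot\nabla)v-\nu\Delta v+\nabla p=u,\qquad \dv v=0 &&\text{in }\Omega\setminus S(q),\label{s1}\\
&v=0\ \text{ on }\partial\Omega,\qquad v=U\ \text{ on }S(q),\qquad \dot q=U\in\mathcal R,\label{s2}\\
&\frac{\rm d}{{\rm d}t}\int_{S(q)}\rho_SU\cdot\xi=\int_{\partial S(q)}\mathbf t\cdot\xi-W'(q)\xi+\int_{S(q)}u\cdot\xi &&(\xi\in\mathcal R),\label{s3}\\
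&v(0)=v_0,\qquad q(0)=q_0.\label{s4}
\end{align}
Here $\nu,\rho_S>0$ are constants and $\mathbf t$ is the traction exerted by the fluid. The feedback derives from a potential $W\in C^\infty(G)$, the model case being the spring $W=\frac K2|h-h_1|^2$. The input $u\in L^2((0,\infty)\times\Omega)$, whose norm is written $\|u\|$, contains a force and a torque on the body and a force on the fluid.

Let $\mathcal V(q)$ be the space of divergence free fields $\psi\in H^1_0(\Omega)$ which agree on $S(q)$ with some $\psi_S\in\mathcal R$. An initial state consists of $q_0\in\Q^\circ$ and of $v_0$ in the $L^2$ closure of $\mathcal V(q_0)$. With $\rho=\rho_S$ on $S(q)$ and $\rho=1$ elsewhere, put
\[
E=\frac12\int_\Omega\rho|v|^2+W(q),\qquad D=\int_\Omega|\nabla v|^2 .
\]

\begin{definition}\label{defsol}
A finite energy solution on $[0,T)$ consists of a locally Lipschitz curve $q:[0,T)\to\Q^\circ$ and of $v\in L^\infty_{\rm loc}([0,T);L^2)\cap L^2_{\rm loc}([0,T);H^1_0)$ satisfying \eqref{s4}, with $v\in\mathcal V(q)$ and $\dot q=U:=v_S$ almost everywhere. Moreover, for all $s<t$ in a set $I\ni0$ of full measure,
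\begin{align}
\Big[\int_\Omega\rho v\cdot\psi\Big]_s^t&=\int_s^t\!\!\int_\Omega\Big(\rho v\cdot\big(\dot\psi+(v\cdot\nabla)\psi\big)-\nu\nabla v:\nabla\psi+u\cdot\psi\Big)-\int_s^tW'(q)\psi_S,\label{weak}\\
E(t)-E(s)&\leq\int_s^t\Big(-\nu D+\int_\Omega u\cdot v\Big),\label{energy}
\end{align}
where $\psi$ is any Lipschitz field on $[s,t]\times\overline\Omega$ which belongs to $\mathcal V(q)$ at each time. The solution is global if $T=\infty$.
\end{definition}

A \emph{contact} of $q\in\Q$ is a point $x\in S(q)\cap\partial\Omega$. It is \emph{nondegenerate} if, when both boundaries are written as graphs over the common tangent space, the gap between them has a positive definite Hessian at $x$. A unit normal reaction at $x$ is the linear form $\lambda_x(\xi)=\xi(x)\cdot\nn(x)$ on $\mathcal R$.

\begin{definition}
A configuration $q\in\Q$ is balanced if $W'(q)=\sum_x\mu_x\lambda_x$ for some real numbers $\mu_x$, the sum running over the contacts of $q$, if any. It is a dry equilibrium if one can take all $\mu_x\geq0$.
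\end{definition}

The dry equilibria are thus the rest positions of the body in an empty container with frictionless walls. We use the following assumptions.
\begin{itemize}
\item[(H0)] $W\geq0$, the target $Z=\{q\in\Q:W(q)=0\}$ is a nonempty subset of $\Q^\circ$, and $|W'|^2\geq cW$ near $Z$ for some $c>0$.
\item[(H1)] All contacts are nondegenerate. If $n=2$, each configuration has at most one contact.
\item[(H2)] For each $q\in\Q$, the forms $\lambda_x$ at the contacts of $q$ are linearly independent.
\item[(H3)] Suppose that two balanced configurations, each with at least two contacts, have the same value of $W$ and differ by a rotation about the normal line at a common contact $x$. Then $\mu_x$ is negative for both or for neither.
\end{itemize}
If the body can touch the wall at only one point at a time, then (H2) and (H3) are automatic. By Blaschke's rolling theorem, (H1)--(H3) therefore hold in \emph{every} smooth container, for every $W$, when $S$ is a sufficiently small copy of a convex body with positive curvatures. Assumption (H3) also holds for a ball centred at $h$ when $W$ depends only on $h$. In general it is a generic condition on $W$. Indeed, under (H1) and (H2) the set $\Q$ is a compact manifold with corners, and the balanced configurations are the critical points of $W$ on its faces. A small perturbation of $W$ near $\partial\Q$ makes the critical values on the boundary faces distinct.

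We measure the size of the state by
\begin{equation}\label{defN}
N=\|v\|_{L^2(\Omega)}^2+W(q)\,\ell(d(q)),\qquad
\ell(d)=\begin{cases}d^{-1/2}&(n=2),\\ \ln(2+1/d)&(n=3).\end{cases}
\end{equation}
This is comparable to $E$ away from the wall. Our first result is the stability estimate.

\begin{theorem}\label{thmiss}
Assume {\rm(H0)--(H3)}, and suppose that every dry equilibrium belongs to $Z$. Then system \eqref{s1}--\eqref{s4} has a global finite energy solution for every initial state and every input. There are $C,\eta>0$, depending only on $\Omega,S,\nu,\rho_S$ and $W$, such that every finite energy solution satisfies, for almost every $t$,
\begin{equation}\label{main}
N(t)\leq C\,T_0\,e^{-(\eta t-T_0)_+}+C\big(e^{C\|u\|^2}-1\big),\qquad T_0=C\,N(0)\,e^{C(E(0)+\|u\|^2)}.
\end{equation}
In particular $\inf_t d(q(t))>0$, and the system is ISS in the sense of Definition \ref{defiss}.
\end{theorem}

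The second result is the converse. It applies to every dry equilibrium, however unstable or degenerate.

\begin{theorem}\label{thmtrap}
Assume {\rm(H1)} and {\rm(H2)}, and let $q_*$ be a dry equilibrium. For every neighbourhood of $q_*$ there are inputs of arbitrarily small norm, acting only on the body, and corresponding global finite energy solutions with $v_0=0$, such that $q(t)$ stays in that neighbourhood for all $t\geq0$.
\end{theorem}

\begin{corollary}\label{coriff}
Under {\rm(H0)--(H3)}, system \eqref{s1}--\eqref{s4} is ISS if and only if every dry equilibrium belongs to $Z$.
\end{corollary}

Under these assumptions, stability thus depends neither on the viscosity, nor on the density of the body, nor on a positive factor in front of $W$. For the spring there is a simple sufficient condition, which needs neither (H2) nor (H3).

\begin{theorem}\label{thmspring}
Assume {\rm(H1)}, and let $\Omega$ be star-shaped with respect to every point of a ball $B(h_1,r_1)\subset\Omega$ with $r_1>\max_{a\in S}|a|$; for instance, $\Omega$ may be convex and contain such a ball. Then the conclusions of Theorem \ref{thmiss} hold for $W=\frac K2|h-h_1|^2$ and every $K>0$.
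\end{theorem}

These results need no damper, no smallness and no $L^1$ bound on the input, and the rate $\eta$ is the same for all solutions. The delay $T_0$ cannot be avoided, and ISS is false if $N$ is replaced by the energy (Proposition \ref{propdelay}). For forces on a planar body or on a ball, we also treat inputs in $L^p$, $2\leq p<\infty$, and small persistent inputs (Proposition \ref{proppersist}). We do not treat degenerate contacts, or several contacts in the plane, which may enclose a pocket of fluid. We do not know whether (H3) can be removed.

The proof follows the plan of \cite{TX,Xu}, where the energy is perturbed by means of a special test function. Test fields with a cubic profile across the gap come from the work on collisions of Hesla \cite{Hesla}, Hillairet \cite{Hil}, and Hillairet and Takahashi \cite{HT}. A potential energy of contact is used in \cite{BHPS}. Ours is a multiple of the integral of the inverse gap, which is the thin film entropy of Bernis and Friedman \cite{BF}, used for a beam by Grandmont and Hillairet \cite{GH}.

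Three further steps are needed. First, in dimension three the thin film gives no extra damping of the spin about a contact normal, so the weights of the contact potential must be invariant under this spin. We construct such weights from the absence of dry equilibria outside $Z$. Second, the remaining error is the product of the contact potential and the dissipation. We absorb it by taking a logarithm, as is done for bilinear systems in \cite{Sontag2}. Third, for the converse we confine the body by an auxiliary potential and prove that the extra force is square integrable in time.

\section{Background on Input-to-State Stability and on Solutions}

A continuous function $\gamma:\R_+\to\R_+$ is of class $\mathcal K$ if it is strictly increasing and $\gamma(0)=0$, and of class $\mathcal K_\infty$ if it is also unbounded. A continuous function $\beta(r,t)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $r$ and decreases to $0$ as $t\to\infty$. Since we do not assume uniqueness, we require the usual estimate \cite{MP} for all solutions.

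\begin{definition}\label{defiss}
System \eqref{s1}--\eqref{s4} is ISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that every finite energy solution satisfies $N(t)\leq\beta(N(0),t)+\gamma(\|u\|)$ for almost every $t$.
\end{definition}

Below, $c$ and $C$ are positive constants independent of the solution and of the input, and $a\simeq b$ means $ca\leq b\leq Ca$. We write $|u|=\|u(t)\|_{L^2(\Omega)}$ and $\ell=\ell(d(q))$, so that $\ell\geq c$. Since $\Q$ is compact, Poincar\'e's inequality and \eqref{energy} give
\begin{equation}\label{basic}
|U|^2+\|v\|_{L^2}^2\leq CD,\qquad E(t)-E(s)\leq\int_s^t\Big(-\frac\nu2D+C|u|^2\Big)\quad(s<t\text{ in }I).
\end{equation}

Existence up to collision is classical for prescribed forces; see \cite{GLS,SST}, and \cite{BFRZ} for the energy inequality in the form \eqref{energy}. We recall an argument which includes the feedback.

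\begin{proposition}\label{proplocal}
For every $W\in C^\infty(G)$, every input and every initial state, there is a finite energy solution on an interval $[0,T)$ such that $T=\infty$ or $\inf_{t<T}d(q(t))=0$.
\end{proposition}

\begin{proof}
For $q$ near $q_0$, choose volume preserving diffeomorphisms $\Xi_q$ of $\overline\Omega$, smooth in $q$, which fix a neighbourhood of $\partial\Omega$ and carry $S(q_0)$ rigidly onto $S(q)$. One can take time-one maps of compactly supported divergence free extensions of rigid fields. Then $T_q\psi=(\nabla\Xi_q\,\psi)\circ\Xi_q^{-1}$ is an isomorphism from $\mathcal V(q_0)$ onto $\mathcal V(q)$. Let $(\psi_k)$ be a basis of $\mathcal V(q_0)$, orthogonal in $L^2$ and in $H^1_0$.

Look for $v=\sum_{k\leq m}c_k(t)T_q\psi_k$ with $\dot q=v_S$, satisfying \eqref{weak} for $\psi=T_q\psi_k$, $k\leq m$, and starting from the projection of $v_0$. This is a system of ordinary differential equations, and \eqref{energy} holds with equality because $\rho$ is transported by $v$. Its solutions therefore exist for a time bounded below in terms of $d(q_0)$, $\|v_0\|_{L^2}$ and $\|u\|$. The functions $q$ and $\int\rho v\cdot T_q\psi_k$ are equicontinuous as $m\to\infty$, and $v$ is bounded in $L^\infty L^2\cap L^2H^1$. As in Hopf's construction, along a subsequence $q$ converges uniformly and $v$ converges strongly in $L^2L^2$. The limit satisfies \eqref{energy}. It satisfies \eqref{weak} because $v\otimes v\in L^{4/3}L^2$ and the expansion of $T_q^{-1}\psi$ converges in $H^1L^2\cap L^4H^1$. We conclude by restarting from times in $I$.
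\end{proof}

\section{A Special Test Function}\label{sectest}

In this section we assume only (H1), and the constants do not depend on $W$.

Let $\varrho$ be the signed distance to $\partial\Omega$, positive in $\Omega$, and let $\delta_0>0$ be small. A \emph{neck} of $q\in\Q$ is a triple $(x_i,a_i,d_i)$ in which $a_i$ is a critical point of $a\mapsto\varrho(h+Ra)$ on $\partial S$, the \emph{width} $d_i=\varrho(h+Ra_i)$ is less than $\delta_0$, and $x_i$ is the projection of $h+Ra_i$ on $\partial\Omega$. Contacts are the necks of width zero. If $d(q)<\delta_0$, then $d(q)$ is the smallest width.

\begin{lemma}\label{lemgeom}
For $\delta_0$ small enough, $\Q$ is covered by finitely many open sets $O\subset G$, each with a radius $r>0$ and smooth maps $q\mapsto(x_i,a_i,d_i)$, $1\leq i\leq m$, such that the following holds for $q\in O$. Here $m\geq0$, and $m\leq1$ if $n=2$.
\begin{itemize}
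\item[(a)] We have $q\in\Q$ if and only if all $d_i\geq0$, and the necks of $q$ are then the triples with $d_i<\delta_0$. Moreover $d_i'(q)=\lambda_{x_i}$, and the $i$-th triple is stationary when the body rotates about the normal line at $x_i$.
\item[(b)] There are Cartesian coordinates $(y,z)\in\R^{n-1}\times\R$, smooth in $q$, with origin $x_i$ and $e_n=\nn(x_i)$, such that the cylinders $C_i(2r)=\{|y|<2r,\ |z|<2r\}$ are disjoint. In $C_i(2r)$ we have $\Omega=\{z>g^-(y)\}$ and $S(q)=\{z\geq g^+(y)\}$, where $g^\pm$ are smooth in $(q,y)$ with bounded derivatives, $|g^\pm|\leq r/2$, and
\[
g^-(0)=0,\qquad g^+(0)=d_i,\qquad\nabla g^\pm(0)=0,\qquad\nabla^2(g^+-g^-)\geq c\,{\rm Id}.
\]
\item[(c)] The distance from $S(q)$ to the complement of $\Omega\cup\bigcup_iC_i(r)$ is at least $c$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $q_*\in\Q$. Its contacts correspond to the zeros of $a\mapsto\varrho(h_*+R_*a)$. These are nondegenerate minima, hence finite in number. By the implicit function theorem each continues to a locally unique critical point $a_i(q)$, and away from these points the function stays bounded below by a positive constant. By criticality, $d_i'(q)\xi=\xi(h+Ra_i)\cdot\nn(x_i)$, which equals $\lambda_{x_i}(\xi)$ since $h+Ra_i=x_i+d_i\nn(x_i)$. A rotation about the normal line fixes $h+Ra_i$ and the normal to the body there, so by uniqueness it does not change the triple. For $r$ small, (b) and (c) hold at $q_*$, and they persist nearby. They give the description of $\Q$ in (a). Finally we extract a finite cover and then choose $\delta_0$.
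\end{proof}

Let $q\in O\cap\Q^\circ$. In the $i$-th cylinder we put $H=g^+-g^-$, $A=\nabla^2H(0)$ and $\ell_i=\ell(d_i)\leq\ell$, and we call $\mathcal G_i=\{|y|<r,\ g^-<z<g^+\}$ the gap. The first $n-1$ components of a vector are indicated by the subscript $\tau$. By (b),
\begin{equation}\label{Hbounds}
\begin{gathered}
H\simeq d_i+|y|^2,\qquad|g^\pm|\leq CH,\qquad|\nabla g^\pm|\leq CH^{1/2},\\
\int_{|y|<r}H^{-1}\dd y\simeq\ell_i,\qquad\int_{|y|<r}H^{-1/2}\dd y\leq C\ell_i^{1/2}.
\end{gathered}
\end{equation}
Fix a smooth radial function $0\leq\zeta(y)\leq1$, equal to $1$ near $0$ and supported in $\{|y|<r\}$ for all the radii of the cover. The \emph{contact potential} is
\begin{equation}\label{defphi}
\phi_i(q)=\frac{6\nu}{\tr A}\int\frac{\zeta}{H}\dd y\simeq\ell_i .
\end{equation}
For a neck, it does not depend on the choice of $O$ or of the coordinates. Note that $\tr A$ is determined by the mean curvatures of $\partial\Omega$ at $x_i$ and of $\partial S$ at $a_i$, so it is a smooth function of $(x_i,a_i)$.

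If $\xi\in\mathcal R$, if $g$ is $g^+$ or $(g^++g^-)/2$, and if $b(y)=\xi_\tau(y,g(y))$, then $\dv b=\partial_z\xi_\tau\cdot\nabla g=O(|\xi|H^{1/2})$. An integration by parts and \eqref{Hbounds} give
\begin{equation}\label{slide}
\int\zeta\,\frac{|\dv b|}{H}\dd y+\Big|\int\zeta\,b\cdot\nabla(H^{-1})\dd y\Big|\leq C|\xi|\,\ell_i^{1/2}.
\end{equation}

Now consider a finite energy solution, at almost any time at which $q\in O$. In the $i$-th coordinates write $U(x)=U(0)+\omega x$, and let $\alpha=\omega e_n\in\R^{n-1}$ be the rate of tilt. Define
\[
J(y)=\int_{g^-}^{g^+}v_\tau\dd z,\qquad U_N(y)=(U_n-U_\tau\cdot\nabla g^+)(y,g^+(y)).
\]
Since $v=0$ on the wall, $|v|^2\leq H\int_{g^-}^{g^+}|\partial_zv|^2\dd z$ in the gap. Together with $\dv v=0$, this yields
\begin{equation}\label{hardy}
\dv J=-U_N,\qquad\int_{\mathcal G_i}\frac{|v|^2}{H^2}+\int_{|y|<r}\Big(\frac{|U(y,g^+)|^2}{H}+\frac{|J|^2}{H^3}\Big)\dd y\leq CD.
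\end{equation}
The next lemma says that a thin gap damps every motion except the spin about its normal.

\begin{lemma}\label{lemdamp}
We have
\begin{gather}
|U(0)|+|\alpha|+|\dot x_i|+|\dot a_i|+|\dot d_i|\leq C\ell_i^{-1/2}D^{1/2},\label{damp}\\
\dot\phi_i=-\frac{6\nu}{\tr A}\int\zeta\,\frac{U_N}{H^2}\dd y+O(\ell_i^{1/2}D^{1/2}).\label{phidot}
\end{gather}
\end{lemma}

\begin{proof}
Since $U(y,g^+)=U(0)+O(|U|H^{1/2})$, estimates \eqref{basic} and \eqref{hardy} give $\ell_i|U(0)|^2\leq CD$. Next,
\[
U_N=U_n(0)-\alpha\cdot y+O\big(|U(0)|H^{1/2}+|U|H\big).
\]
If $\alpha\ne0$, put $e=\alpha/|\alpha|$ and $\varphi=\zeta\,(e\cdot y)(d_i+|y|^2)^{-2}$. This function is odd, with $|\varphi|\leq CH^{-3/2}$, $|\nabla\varphi|\leq CH^{-2}$ and $\int(e\cdot y)\varphi\geq c\ell_i$. From $\int U_N\varphi=\int J\cdot\nabla\varphi$ we obtain
\[
c\ell_i|\alpha|\leq C\int_{|y|<r}\frac{|J|}{H^2}\dd y+C\ell_i|U(0)|+C\ell_i^{1/2}|U|\leq C\ell_i^{1/2}D^{1/2}.
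\]
The derivative of $(x_i,a_i,d_i)$ is linear in $U$ with bounded coefficients. By Lemma \ref{lemgeom}(a) it vanishes when $U(0)=0$ and $\alpha=0$. This proves \eqref{damp}.

The coordinate frame moves with a rigid velocity $F$, with $|F|\leq C|U|$. In this frame the body moves with velocity $U-F$ and the wall with velocity $-F$. Hence, at fixed $y$,
\[
\dot H=U_N-\big[F_n-F_\tau\cdot\nabla g\big]_{g=g^-}^{g=g^+}=U_N+\dv\int_{g^-}^{g^+}F_\tau\dd z=U_N+\dv(Hb),
\]
where $b=F_\tau(y,(g^++g^-)/2)$. By \eqref{slide}, $\int\zeta H^{-2}\dv(Hb)=O(\ell_i^{1/2}D^{1/2})$. By \eqref{damp}, the derivative of $\tr A$ is $O(\ell_i^{-1/2}D^{1/2})$. Differentiating \eqref{defphi} now gives \eqref{phidot}.
\end{proof}

\begin{lemma}\label{lemtest}
For $q\in O\cap\Q^\circ$ and $\xi\in\mathcal R$ there is a field $w=w_O(q,\xi)\in\mathcal V(q)$, linear in $\xi$ and Lipschitz in $(q,x)$ locally in $q$, with $w_S=\xi$ and
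\begin{equation}\label{wbounds}
|w|\leq C|\xi|H^{-1/2},\qquad|\nabla_xw|+|\nabla_qw|\leq C|\xi|H^{-3/2}\qquad\text{in the gaps}.
\end{equation}
Outside the gaps these quantities are at most $C|\xi|$. Along every finite energy solution,
\begin{equation}\label{visc}
\nu\int_\Omega\nabla v:\nabla w=-\sum_{i=1}^m\lambda_{x_i}(\xi)\,\dot\phi_i+O(|\xi|\,\ell^{1/2}D^{1/2}).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: construction.} For a matrix field we write $(\dv\Psi)_j=\sum_k\partial_k\Psi_{jk}$. In the $i$-th coordinates, with $\xi(x)=\xi(0)+\omega x$, set
\[
\Psi^i=\tfrac12|x|^2\omega+f\otimes e_n-e_n\otimes f,\qquad f=z\,\xi_\tau(0)-b_iAy,\qquad b_i=\frac{\lambda_{x_i}(\xi)}{\tr A}.
\]
This polynomial field is antisymmetric, and $\dv\Psi^i=\xi$. We need one antisymmetric $\Psi$ with $\dv\Psi=\xi$ which equals $\Psi^i$ in each $C_i(r)$. If $m=1$ we take $\Psi^1$. If $m=0$ we use the same formula in fixed coordinates, with $A={\rm Id}$ and $b_i=\xi_n(0)/(n-1)$.

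Let $\kappa_i$ be a smooth cutoff, fixed in the $i$-th coordinates, equal to $1$ on $C_i(r)$ and supported in $C_i(2r)$. If $m\geq2$, then $n=3$ and $\Psi^i_{jk}=\sum_l\epsilon_{jkl}B^i_l$ with $\operatorname{curl}B^i=\xi$. Thus $B^i-B^1=\nabla\pi_i$ for a polynomial $\pi_i$ vanishing at $x_i$, and we let $\Psi$ correspond to $B^1+\sum_i\nabla(\kappa_i\pi_i)$. In all cases $\Psi$ is linear in $\xi$ and smooth in $(q,x)$, with bounded derivatives.

Let $\Theta(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right, and put $s_i=(z-g^-)/H$. Let $\chi_0$ be a smooth cutoff moving with the body, equal to $1$ on $S(q)$ and vanishing outside $\Omega\cup\bigcup_iC_i(r)$. It exists by Lemma \ref{lemgeom}(c). Define
\[
\chi=\sum_i\kappa_i\Theta(s_i)+\Big(1-\sum_i\kappa_i\Big)\chi_0,\qquad w=\dv(\chi\Psi)=\chi\xi+\Psi\nabla\chi .
\]
The function $\chi$ is $C^{1,1}$, equals $1$ on $S(q)$ and vanishes outside $\Omega$. Since $\Psi$ is antisymmetric, $w\in\mathcal V(q)$ and $w_S=\xi$.

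\textbf{Step 2: bounds.} Let $|\xi|=1$. The bounds outside the gaps hold because $H\geq c$ for $|y|\geq r$. In $\mathcal G_i$ we have $\chi=\Theta(s_i)$ and $|\Psi|\leq CH^{1/2}$. The first derivatives of $\chi$ in $(q,x)$ are $O(H^{-1})$ and the second ones are $O(H^{-2})$. This gives \eqref{wbounds}.

\textbf{Step 3: the viscous term.} In $\mathcal G_i$ we have $\partial_zs_i=H^{-1}$ and $\nabla_ys_i=-(\nabla g^-+s_i\nabla H)/H=O(H^{-1/2})$. It follows that all second derivatives of $\chi$ in $x$ are $O(H^{-3/2})$, except $\partial_z^2\chi=(6-12s_i)H^{-2}$. Also $\Psi_{nn}=0$, and $\Psi_{jn}=-b_i\partial_jH+O(H)$ for $j<n$. Hence
\[
\partial_zw_\tau=-b_i(6-12s_i)H^{-2}\nabla H+O(H^{-1}),
\]
and all other entries of $\nabla w$ are $O(H^{-1})$. Now $\|H^{-1}\|_{L^2(\mathcal G_i)}^2\simeq\ell_i$, and $H\geq c$ where $\zeta\neq1$. Moreover
\[
\int_{g^-}^{g^+}(6-12s_i)\,\partial_zv_\tau\dd z=\frac{12J}{H}-6U_\tau(y,g^+).
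\]
Therefore
\[
\int_{\mathcal G_i}\nabla v:\nabla w=6b_i\int\zeta\Big(J\cdot\nabla(H^{-2})-U_\tau(y,g^+)\cdot\nabla(H^{-1})\Big)\dd y+O(\ell_i^{1/2}D^{1/2}).
\]
The term containing $U_\tau$ is $O(\ell_i^{1/2}D^{1/2})$ by \eqref{slide}. Integrating the other term by parts and using \eqref{hardy}, we get $6b_i\int\zeta U_NH^{-2}\dd y+O(D^{1/2})$. The region outside the gaps contributes $O(D^{1/2})$. Comparison with \eqref{phidot} proves \eqref{visc}.
\end{proof}

\begin{proposition}\label{propmom}
Let $\xi:G\to\mathcal R$ be smooth and let $0<\delta\leq\delta_0$. Along every finite energy solution there is a locally absolutely continuous function $P$, with $|P|\leq C|\xi|\,\|v\|_{L^2}$ on $I$, such that
\begin{equation}\label{mom}
\dot P=\sum_{d_i<\delta}\lambda_{x_i}(\xi)\,\dot\phi_i-W'(q)\xi+O\big(|\xi|\,\ell^{1/2}D^{1/2}+D+|\xi||u|\big).
\end{equation}
Here $\xi=\xi(q(t))$, and the sum runs over the necks of width less than $\delta$. The constants may depend on the map $\xi$ and on $\delta$.
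\end{proposition}

\begin{proof}
Let $(\pi_O)$ be a smooth partition of unity on $\Q$ subordinate to the cover. In \eqref{weak} take $\psi=\sum_O\pi_O(q)w_O(q,\xi(q))$, and let $P$ be the continuous representative of $\int\rho v\cdot\psi$. Since $\int_{\mathcal G_i}H^{-1}\leq C$, we have $\|\psi\|_{L^2}\leq C|\xi|$. This bounds $P$ and the input term. By \eqref{wbounds}, \eqref{hardy} and \eqref{basic},
\[
\int_{\mathcal G_i}\big(|v||\dot\psi|+|v|^2|\nabla\psi|\big)\leq C|U|\,\Big\|\frac vH\Big\|_{L^2(\mathcal G_i)}\|H^{-1/2}\|_{L^2(\mathcal G_i)}+C\Big\|\frac vH\Big\|_{L^2(\mathcal G_i)}^2\leq CD
\]
for each summand of $\psi$, and the same bound is immediate outside the gaps. The viscous term is given by \eqref{visc}, in which the indices with $d_i\geq\delta$ contribute $O(|\xi||U|)$.
\end{proof}

The sum in \eqref{mom} is a time derivative, up to admissible errors, if its coefficients do not change under spin. This motivates the next definition.

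\begin{definition}
A smooth map $\xi:G\to\mathcal R$ is an opening field if there are $\delta\in(0,\delta_0]$, $c>0$ and a smooth function $k$ on $\partial\Omega\times\partial S\times\R$ such that
\[
\lambda_{x_i}(\xi(q))=k(x_i,a_i,d_i)\geq c
\]
for every $q\in\Q$ and every neck of $q$ of width less than $\delta$.
\end{definition}

Given such a field, choose a smooth function $0\leq\sigma\leq1$, equal to $1$ on $[0,\delta/2]$ and to $0$ on $[3\delta/4,\infty)$. Put
\begin{equation}\label{defX}
\Phi=\sum_{d_i<\delta}\sigma(d_i)\,k(x_i,a_i,d_i)\,\phi_i,\qquad X=\Phi-P.
\end{equation}
Then $\Phi\geq0$ is smooth on $\Q^\circ$, vanishes when $d(q)\geq\delta$, and satisfies $1+\Phi\simeq\ell$.

\begin{corollary}\label{corX}
Let $\xi$ be an opening field. Along every finite energy solution,
\begin{equation}\label{Xdot}
\dot X=W'(q)\xi+O\big(|\xi|\,\ell^{1/2}D^{1/2}+D+|\xi||u|\big).
\end{equation}
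If $|W'(q(t))|$, $\|v(t)\|_{L^2}$, $\int_0^TD$ and $\|u\|$ are at most $B$, then
\begin{equation}\label{linear}
c_B\,\ell(d(q_0))-C_B(1+t)\leq\ell(d(q(t)))\leq C_B\big(\ell(d(q_0))+t\big).
\end{equation}
In particular, if an opening field exists, the solutions of Proposition \ref{proplocal} are global.
\end{corollary}

\begin{proof}
By \eqref{damp}, the derivative of $\sigma k$ is $O(\ell_i^{-1/2}D^{1/2})$, while $\phi_i\leq C\ell_i$. Also $\dot\phi_i=O(D^{1/2})$ where $\sigma\ne1$. Hence $\dot\Phi$ differs from the sum in \eqref{mom} by $O(\ell^{1/2}D^{1/2})$. This difference vanishes unless $d(q)<\delta$, and in that case $|\xi|\geq c$. So \eqref{Xdot} follows from \eqref{mom}.

For a suitable constant $C_B$, the function $\widetilde X=X+C_B$ is comparable to $\ell$ and satisfies $|\dot{\widetilde X}|\leq C_B(1+|u|^2+D\widetilde X)$. Gronwall's inequality gives both bounds in \eqref{linear}. By \eqref{basic}, every solution admits a finite $B$, which proves the last assertion.
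\end{proof}

\section{Proof of Theorem \ref{thmiss}}

An \emph{escape family} consists of finitely many opening fields $\xi_j$, a smooth partition of unity $(\theta_j)$ on $\R$ with bounded derivatives, and a number $\epsilon>0$, such that on $\Q$
\begin{equation}\label{escape}
|\xi_j|^2\leq CW,\qquad\text{and}\qquad W'\xi_j\leq-cW\ \text{ wherever }\dist(W,\operatorname{supp}\theta_j)<\epsilon .
\end{equation}
We first construct such a family, and then deduce the stability estimate from it.

\begin{lemma}\label{lemescape}
Under the assumptions of Theorem \ref{thmiss}, an escape family exists.
\end{lemma}

\begin{proof}
Fix a level $e\in[0,\max_\Q W]$. To a contact $x$ of $q$ we associate the pair $(x,a)\in\partial\Omega\times\partial S$ with $x=h+Ra$. Two configurations which share a pair differ by a rotation about the normal line at $x$.

\textbf{Step 1: the weights.} We claim that there is a smooth $k>0$ on $\partial\Omega\times\partial S$ such that
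\begin{equation}\label{weights}
\sum_x\mu_x\,k(x,a)<0\qquad\text{for every balanced }q\notin Z\text{ with }W(q)=e.
\end{equation}
Such a $q$ is not a dry equilibrium, so it has a contact with $\mu_x<0$. If it has no other contact, any $k>0$ will do. Let $\mathcal B$ be the set of balanced configurations at level $e$ with at least two contacts.

Consider a convergent sequence in $\mathcal B$. After extraction it lies in one set $O$ containing its limit, and the same indices $i$ are in contact all along. By (H2) at the limit, the reactions converge. The limit is therefore in $\mathcal B$, with zero reaction at any additional contact. It follows that $\mathcal B$ is compact and that $\sum_x\mu_xk(x,a)$ is continuous on $\mathcal B$ for every continuous $k$. It also follows that the set $\mathcal P$ of pairs which carry a reaction $\mu_x\geq0$ in some element of $\mathcal B$ is compact.

Let $k_0\geq0$ be smooth and vanish exactly on $\mathcal P$. By (H3), a pair which carries a negative reaction in an element of $\mathcal B$ is not in $\mathcal P$. Hence $\sum_x\mu_xk_0(x,a)<0$ on $\mathcal B$. Adding a small positive constant to $k_0$ gives \eqref{weights}.

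\textbf{Step 2: the field at level $e$.} We define a field near each $q_*\in\Q$. If $q_*\in Z$, we take minus the gradient of $W$, on a neighbourhood where $d\geq c$ and $|W'|^2\geq cW$. Since $W$ is smooth and nonnegative, $|W'|^2\leq CW$.

If $q_*\notin Z$, (H2) provides $\xi_*\in\mathcal R$ with $\lambda_x(\xi_*)=k(x,a)$ at every contact of $q_*$. When $W(q_*)=e$, we can also arrange that $W'(q_*)\xi_*<0$. If $q_*$ is balanced, this is \eqref{weights}. If it is not, then $W'(q_*)$ does not vanish on $\bigcap_x\ker\lambda_x$, and we add to $\xi_*$ a suitable element of that space. By (H2) again, $\xi_*$ extends to a smooth field near $q_*$ satisfying $\lambda_{x_i}(\xi)=k(x_i,a_i)$ for the indices in contact at $q_*$. We shrink the neighbourhood so that its closure misses $Z$ and the other widths are bounded below on it. We also require that $W'\xi\leq-c$ on it if $W(q_*)=e$, and that its closure miss $\{W=e\}$ otherwise.

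We glue finitely many of these fields by a partition of unity. For $\delta$ small the result $\xi_e$ is an opening field. It satisfies $|\xi_e|^2\leq CW$ on $\Q$, and $W'\xi_e\leq-cW$ wherever $W$ lies in some open interval around $e$.

\textbf{Step 3.} Finitely many of these intervals cover $[0,\max_\Q W]$. We extend those containing the endpoints to half-lines, which adds no value of $W$, and take a subordinate partition of unity on $\R$.
\end{proof}

\begin{proposition}\label{proplyap}
Assume {\rm(H0)} and {\rm(H1)}, and suppose that an escape family exists. Then the conclusions of Theorem \ref{thmiss} hold.
\end{proposition}

\begin{proof}
Global existence follows from Corollary \ref{corX}.

\textbf{Step 1: the functional.} Use the same $\delta$ for all the fields, so small that $W\geq c$ where $d(q)<\delta$. Treating the cases $d(q)<\delta$ and $d(q)\geq\delta$ separately, we find
\begin{equation}\label{compare}
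E+\Phi_j\simeq N,\qquad\ell\leq C(1+N),\qquad E\geq c\min\{N,1\},
\end{equation}
where $\Phi_j$, $P_j$ and $X_j$ are associated with $\xi_j$ by \eqref{defX}. By \eqref{escape}, $|P_j|\leq CE$. Hence $Y_j=X_j+ME\simeq N$ for a large constant $M$. For another large constant $L$, define
\begin{equation}\label{defV}
V=\sum_j\theta_j(E)\ln(1+Y_j)+LE.
\end{equation}
Then
\begin{equation}\label{Vbounds}
\ln(1+cN)\leq V\leq\ln(1+CN)+LE\leq CN .
\end{equation}
Regard $V$ as a function of the $X_j$ and of $E$. Since $\sum_j\theta_j'=0$ and the $Y_j$ are mutually comparable, for large $L$ we have
\begin{equation}\label{VE}
\frac{\partial V}{\partial E}=L+\sum_j\theta_j'(E)\ln\frac{1+Y_j}{1+Y_1}+\sum_j\frac{M\theta_j(E)}{1+Y_j}\in\Big[\frac L2,2L\Big].
\end{equation}

\textbf{Step 2: dissipation.} Suppose that $\theta_j(E)\neq0$. If $E-W<\epsilon$, then $W'\xi_j\leq-cW$ by \eqref{escape}. Otherwise $D\geq c$ by \eqref{basic}. In both cases $W'\xi_j\leq-cW+CD$. Then \eqref{Xdot}, the bound $|\xi_j|^2\leq CW$ and Young's inequality give
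\begin{equation}\label{Xj}
\dot X_j\leq-cW+C\ell D+C|u|^2\qquad\text{wherever }\theta_j(E)\ne0.
\end{equation}

By \eqref{basic}, $E$ agrees on $I$ with the sum of $\int_0^t(-\frac\nu2D+C|u|^2)$ and a nonincreasing function. We use this representative and apply the chain rule for functions of bounded variation. The inequalities $0\leq Y_j\leq CY_k$ are affine in $E$, so \eqref{VE} remains valid across the jumps of $E$. The singular part of ${\rm d}V$ is therefore nonpositive. From \eqref{compare}, \eqref{VE} and \eqref{Xj} we obtain, in the sense of measures,
\[
\frac{{\rm d}V}{{\rm d}t}\leq\frac{-cW+C|u|^2}{1+N}+CD-\frac{L\nu}4D+CL|u|^2,
\]
with $c$ and $C$ independent of $L$. Fix $L$ so that $L\nu/4\geq C+1$. Since $W+D\geq cE$, we get
\begin{equation}\label{diss}
\frac{{\rm d}V}{{\rm d}t}\leq-c\,\frac{\min\{N,1\}}{1+N}+C|u|^2\leq-\eta\,e^{-V}(1-e^{-V})+C|u|^2,
\end{equation}
where the last step uses \eqref{Vbounds}.

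\textbf{Step 3: integration.} With the constant $C$ of \eqref{diss}, put
\[
m(t)=C\int_0^t|u|^2,\qquad\overline m=m(\infty),\qquad y=e^{\overline m}(e^{V-m}-1).
\]
The function $y$ has no upward jumps. Writing $a=e^{\overline m-m}\geq1$, we have $y\leq a(e^V-1)$. Hence, where $y>0$,
\[
\frac{{\rm d}y}{{\rm d}t}\leq-\eta\,\frac{a(e^V-1)}{e^V}\leq-\eta\,\frac{a(e^V-1)}{1+a(e^V-1)}\leq-\eta\,\frac{y}{1+y}.
\]
Thus $y_+$ is nonincreasing, and so is $y+\ln y+\eta t$ as long as $y>0$. By \eqref{Vbounds}, $y(0)\leq Ce^{\overline m+LE(0)}N(0)\leq T_0$. It follows that $y(t)\leq T_0e^{-(\eta t-T_0)_+}$. Since $cN\leq e^V-1\leq y+e^{\overline m}-1$, this proves \eqref{main}. The distance bound follows from $\ell\leq C(1+N)$.

Finally, let $\Gamma(r)=Cre^{Cr}$ with $C$ large. As $E(0)\leq CN(0)$, we have $T_0\leq\Gamma(\max\{N(0),\|u\|^2\})$. Distinguishing which of the two is larger, we get
\[
T_0e^{-(\eta t-T_0)_+}\leq\Gamma(N(0))\,e^{\Gamma(N(0))-\eta t}+\Gamma(\|u\|^2).
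\]
So \eqref{main} implies the estimate of Definition \ref{defiss}.
\end{proof}

Lemma \ref{lemescape} and Proposition \ref{proplyap} together prove Theorem \ref{thmiss}.

\section{Proof of Theorem \ref{thmtrap}}

\begin{proof}[Proof of Theorem \ref{thmtrap}]
If $q_*\in\Q^\circ$, the body can stay at rest at $q_*$ with $u=0$. So let $q_*$ have $m\geq1$ contacts, with $W'(q_*)=\sum_{i\leq m}\mu_id_i'(q_*)$ and $\mu_i\geq0$. By (H2) there are coordinates $p$ on $G$, centred at $q_*$, with $p_i=d_i$ for $i\leq m$. Choose $\delta$ and a small coordinate box in which $\Q=\{p_1,\dots,p_m\geq0\}$ and the necks of width less than $\delta$ are exactly those with $i\leq m$. Gluing local solutions of $\lambda_{x_i}(\xi)=1$ shows, by (H2), that an opening field exists.

\textbf{Step 1: an auxiliary system.} For $\Lambda\geq1$, let $\widetilde W\in C^\infty(G)$ be given in the box by
\[
\widetilde W=\sum_{i\leq m}\mu_ip_i+\Lambda|p|^2.
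\]
Take a global solution with potential $\widetilde W$, zero input and $v_0=0$, starting from $p_i=\varepsilon$ for $i\leq m$ and $p_i=0$ for $i>m$. Call its energy $\widetilde E$, so that $\widetilde E(0)\leq C\Lambda\varepsilon$. Below, $C$ does not depend on $\Lambda$ or $\varepsilon$, and $o(1)$ tends to zero as $\varepsilon\to0$ for fixed $\Lambda$, uniformly in time.

For small $\varepsilon$, the energy inequality and the continuity of $q$ show that the body never leaves the box, and that
\begin{equation}\label{trapenergy}
\Lambda|p|^2\leq\widetilde E\leq\widetilde E(0),\qquad\nu\int_s^\infty D\leq\widetilde E(s)\quad(s\in I).
\end{equation}
Take $\varepsilon$ so small that $\Lambda\widetilde E(0)\leq1$. Then $\Lambda|p|\leq1$, so $|\widetilde W'|\leq C$ along the solution, and \eqref{linear} gives
\begin{equation}\label{theta}
\ell\leq C\vartheta,\qquad\vartheta(t)=\ell(\varepsilon)+t.
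\end{equation}

\textbf{Step 2: the energy is integrable in time.} Apply Proposition \ref{propmom} to a field $\xi$ equal to $\sum_jp_j\partial_{p_j}$ in the box. It satisfies $|\xi|\leq C|p|$, $\lambda_{x_i}(\xi)=d_i$ and $\widetilde W'\xi\geq\widetilde W$. Hence
\begin{equation}\label{virial}
\widetilde W\leq\sum_{i\leq m}d_i\dot\phi_i-\dot P+C\big(|p|\,\vartheta^{1/2}D^{1/2}+D\big).
\end{equation}
In the $i$-th gap we have $H(0)=p_i$ and $\nabla H(0)=0$. So for $j\ne i$ we have $\partial_{p_j}H=O(|y|^2)$, and thus $|\partial_{p_j}\phi_i|\leq C\ell_i$. Define
\[
F_i=d_i\phi_i-\int_0^{d_i}\phi_i\dd p_i,
\]
the other coordinates being fixed in the integral. Then $\partial_{p_i}F_i=d_i\partial_{p_i}\phi_i$. Since $\int_0^d\ell(s)\dd s\leq Cd\,\ell(d)$, we also have $|F_i|+|\partial_{p_j}F_i|\leq Cd_i\ell_i$ for $j\neq i$. Consequently
\[
d_i\dot\phi_i=\dot F_i+O(d_i\ell_i|U|).
\]
If $n=2$ there is no spin, and \eqref{damp} gives $|U|\leq C\ell_i^{-1/2}D^{1/2}$. If $n=3$, then $d_i\ell_i^3\leq C$. Considering the cases $\ell_i\leq\vartheta^{1/2}$ and $\ell_i>\vartheta^{1/2}$, we get $d_i\ell_i\leq d_i\vartheta^{1/2}+C/\vartheta$. In both dimensions,
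\[
d_i\ell_i|U|\leq C\big(|p|\,\vartheta^{1/2}D^{1/2}+D+\vartheta^{-2}\big).
\]
We insert this in \eqref{virial}, use $C|p|\vartheta^{1/2}D^{1/2}\leq\frac12\widetilde W+C\Lambda^{-1}\vartheta D$ and $\widetilde E\leq\widetilde W+CD$, and integrate. The quantities $F_i$, $P$, $\int_0^\infty D$ and $\int_0^\infty\vartheta^{-2}=1/\ell(\varepsilon)$ are all $o(1)$. Therefore
\[
\int_0^t\widetilde E\leq o(1)+\frac C\Lambda\int_0^t\vartheta D.
\]
On the other hand, Fubini's theorem and \eqref{trapenergy} give
\[
\nu\int_0^t\vartheta D\leq\ell(\varepsilon)\widetilde E(0)+\int_0^t\widetilde E=o(1)+\int_0^t\widetilde E .
\]
We now fix $\Lambda$ large enough to absorb the last integral, and conclude that $\int_0^\infty\widetilde E=o(1)$.

\textbf{Step 3: the input.} Let $u(t)$ be the field which is rigid on $S(q(t))$, vanishes elsewhere, and satisfies
\[
\int_{S(q)}u\cdot\xi=(W-\widetilde W)'(q)\xi\qquad(\xi\in\mathcal R).
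\]
Then $(v,q)$ satisfies \eqref{weak} with potential $W$ and input $u$. It also satisfies \eqref{energy}, because $\frac{\rm d}{{\rm d}t}(W-\widetilde W)(q)=\int_\Omega u\cdot v$. Since $(W-\widetilde W)'(q_*)=0$, we have $|u|\leq C\Lambda|p|$, so
\[
\|u\|^2\leq C\Lambda\int_0^\infty\widetilde E=o(1).
\]
By \eqref{trapenergy}, $\sup_t|p(t)|=o(1)$ as well. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coriff}]
One implication is Theorem \ref{thmiss}. For the other, let $q_*\notin Z$ be a dry equilibrium. Theorem \ref{thmtrap} gives global solutions with arbitrarily small $\|u\|$ along which $N\geq cW(q_*)>0$, with a fixed $c$. If the system were ISS, letting $t\to\infty$ would give $cW(q_*)\leq\gamma(\|u\|)$, which is false for small $\|u\|$.
\end{proof}

\section{Proof of Theorem \ref{thmspring}}

\begin{proof}[Proof of Theorem \ref{thmspring}]
Here $Z=\{h_1\}\times SO(n)\subset\Q^\circ$, and (H0) holds. Let $\xi(q)$ be the translation with velocity $h_1-h$. Then $W'\xi=-2W$ and $|\xi|^2\leq CW$. Let $\nn_S$ be the outer unit normal of $S$. At a neck we have $h+Ra_i=x_i+d_i\nn(x_i)$ and $R\,\nn_S(a_i)=-\nn(x_i)$, so
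\[
\lambda_{x_i}(\xi)=(h_1-x_i)\cdot\nn(x_i)-a_i\cdot\nn_S(a_i)-d_i .
\]
This is a smooth function of $(x_i,a_i,d_i)$. Star-shapedness gives $(h_1-x)\cdot\nn(x)\geq r_1$ on $\partial\Omega$, so the right-hand side is at least $r_1-\max_S|a|-d_i$. Thus $\xi$ is an opening field. With $\theta_1=1$ it forms an escape family, and Proposition \ref{proplyap} applies.
\end{proof}

We end with two complements. The first shows that, for bounded energy and zero input, the delay in \eqref{main} has the right order.

\begin{proposition}\label{propdelay}
Under the assumptions of Theorem \ref{thmiss} or of Theorem \ref{thmspring}, there is $c>0$ such that every global solution with $u=0$, $v_0=0$ and $d(q_0)<c$ satisfies
\[
W(q(t))\geq c\qquad(0\leq t\leq cN(0)).
\]
In particular, no estimate $E(t)\leq\beta(E(0),t)$ with $\beta\in\mathcal{KL}$ holds for all solutions with $u=0$.
\end{proposition}

\begin{proof}
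We have $E(0)\leq\max_\Q W$, so \eqref{linear} applies with a fixed $B$. For $d(q_0)$ small, $N(0)\simeq\ell(d(q_0))$, and the lower bound in \eqref{linear} keeps $d(q(t))<\delta$ for $t\leq cN(0)$. In that region $W\geq c$. The last assertion follows by letting $d(q_0)\to0$.
\end{proof}

The second complement concerns inputs which are not square integrable. Definition \ref{defsol} makes sense for all inputs which are locally square integrable in time.

\begin{proposition}\label{proppersist}
Make the assumptions of Theorem \ref{thmiss} or of Theorem \ref{thmspring}. Suppose either that $n=2$ and the inputs are supported in the body, or that $S$ is a ball centred at the origin and the inputs have the form $F(t)\mathbf 1_{S(q(t))}$. There is $\varepsilon_0>0$, independent of the initial state, with the following property. If $u=u_1+u_2$ is a sum of two such inputs and $\varepsilon=\operatorname{ess\,sup}_t|u_1|\leq\varepsilon_0$, then every finite energy solution satisfies \eqref{main}, for suitable $C$ and $\eta$, with $\|u\|^2$ replaced by $\varepsilon^2+\|u_2\|^2$. Consequently, for such inputs, the ISS estimate holds with respect to the norm of $L^p(0,\infty;L^2(\Omega))$, for every $2\leq p<\infty$.
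\end{proposition}

\begin{proof}
In both cases the input does no work on a spin. So \eqref{damp} at the narrowest neck, or \eqref{basic} if there is no neck, gives $|\int u_1\cdot v|\leq C\varepsilon\ell^{-1/2}D^{1/2}$. In the energy inequality \eqref{basic} we may therefore replace $|u|^2$ by $\varepsilon^2/\ell+|u_2|^2$. Moreover $1/\ell\leq C(1+D)/(1+N)$. For small $\varepsilon_0$ the resulting term $C\varepsilon^2D$ is absorbed, and \eqref{diss} becomes
\[
\frac{{\rm d}V}{{\rm d}t}\leq\frac{-c\min\{N,1\}+C\varepsilon^2}{1+N}+C|u_2|^2.
\]
Recall that $V\leq CN$. If $C_1$ is large and $\varepsilon_0$ is small, then \eqref{diss} holds with $u_2$ in place of $u$ and a smaller $\eta$, wherever $V\geq C_1\varepsilon^2$. We repeat Step 3 of the proof of Proposition \ref{proplyap} with $m(t)=C_1\varepsilon^2+C\int_0^t|u_2|^2$. That step uses \eqref{diss} only where $V>m$, so the first assertion follows.

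If $u$ has norm $r>0$ in $L^p(0,\infty;L^2(\Omega))$, let $u_1=u$ at the times when $|u|\leq\min\{\varepsilon_0,r\}$, and $u_1=0$ otherwise. Then $\varepsilon^2+\|u_2\|^2\leq2r^2+\varepsilon_0^{2-p}r^p$, which gives the second assertion.
\end{proof}

\end{document}
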